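\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}
\title{Least number of wake-ups in a batch-service queue with queue length dependent vacations and an optional service}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sleeping batch server has to wake up to find out whether its threshold $a$ has been reached. In this article, we determine how many wake-ups are unavoidable in the discrete-time $(a,b)$ vacation queue of Verma and Pradhan. Assume that the load is bounded away from one for every batch size and that the variance of the service time is at most linear in the batch size. If the group size has finite variance, every vacation policy with mean queue length $a/2+O(1)$ needs at least $\log_2\log a-O(1)$ wake-ups per batch. Explicit queue length dependent vacations attain this bound when the group-size tail is $O(x^{-3})$. For a tail of order $x^{-\alpha}$ with $2<\alpha<3$, the least number is $\log\log a/\log(\alpha-1)+O(1)$. With a fixed number $K$ of vacation distributions, wake-ups plus excess queue length are at least of order $a^{1/(2K)}$. Finally, for Pareto-type tails with $1<\alpha\le2$, the mean queue length is infinite. There we find the exact asymptotics for one idle period under a fixed bound on the mean delay of the restart.
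\end{abstract}

\section{Introduction}
A batch server that finds fewer than $a$ waiting packets can save energy by going to sleep. Short sleeps waste energy on wake-ups that find nothing to do, while long sleeps leave a complete batch waiting. It is therefore natural to let the length of a sleep depend on the number of packets already present.

Verma and Pradhan (2026) \cite{VP} analyze such a system with group arrivals, a first essential service (FES) and a second optional service (SOS). A server that sees $k<a$ customers takes a vacation $V^{[k]}$, and the stationary distribution is computed for any given $V^{[0]},\dots,V^{[a-1]}$. The present work asks how well the system can perform under the best choice of these vacations, and whether a more elaborate vacation policy could do better.

\subsection{Literature review}
The $(a,b)$ rule is due to Neuts (1967) \cite{Neuts}. For the $M/G/1$ queue, Harris and Marchal (1988) \cite{HM} studied state dependent vacations, and Kella (1990) \cite{Kella} optimized the decision to take a further vacation. Azad et al.\ (2011) \cite{Azad} optimized the sleep periods of a terminal that waits for its next packet. Recently, Le-Anh and Phung-Duc (2026) \cite{LP} evaluated energy--delay trade-offs for batch servers with setup times. To our knowledge, no lower bound on wake-ups in terms of the threshold is available for these models.

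The closest work comes from sequential analysis. Bartroff (2006) \cite{B06}; Bartroff (2007) \cite{B07} sampled a Brownian motion, and then a random walk with finite fourth moment, in stages until it crosses a high level. He found asymptotically optimal samplers when the cost of a stage is at least a power of the level, so that the mean number of stages is bounded. His stages shrink like the iterates of $x\mapsto\sqrt{x\log x}$, and our construction borrows this idea. His theorems do not cover an unbounded number of stages, heavy tails or a stationary queue.

In another line of work, Keller (1974) \cite{Keller} showed, in a continuous approximation, that inspections should have a density proportional to the square root of the failure rate. This suggests our rule for infinite variance. Our lower bound uses cost balancing, a device familiar from Dooly et al.\ (2001) \cite{DGS} and Levi et al.\ (2007) \cite{Levi}.

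\subsection{Motivation and major contribution}
The energy saving factor of \cite{VP} is the fraction of time in which the server is not serving. If mean service times are proportional to the batch size, this fraction is the same for all vacation policies. We therefore study the mean number $W$ of wake-ups per batch together with the mean queue length $L_q$. Put
\[
\Lambda_\theta(n,\Delta)=\log_\theta\frac{\log n}{\log\Delta}.
\]
Let $\theta=2$ if the group-size tail is $O(x^{-3})$, and $\theta=\alpha-1$ if it is of order $x^{-\alpha}$ with $2<\alpha<3$. Our main result, Theorem \ref{main}, assumes the service condition (S) of Section \ref{model}. It states that
\[
\inf\{W:\ L_q\le a/2+\Delta\}=\Lambda_\theta(a,\Delta)+O(1),
\]
uniformly in $b\ge a$ and in $\Delta$ between a constant and $a$. The infimum is over all randomized, history dependent vacation policies that have a steady state. Deterministic vacations $V^{[k]}$ attain it up to the $O(1)$ term. No policy brings $L_q$ below $a/2-O(1)$.

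The proof rests on an analysis of one idle period that starts with $n$ customers missing. Let $N^*(n,\Delta)$ be the least mean number of wake-ups when the restart may be late by $\Delta$ slots on average. For fixed $\Delta\ge2$ we obtain the following four regimes, with an explicit constant $\beta$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|l|}\hline
Tail of the group size & $N^*(n,\Delta)$ as $n\to\infty$\\\hline
$O(x^{-3})$ & $\log_2\log n+O(1)$\\
of order $x^{-\alpha}$, $2<\alpha<3$ & $\log\log n/\log(\alpha-1)+O(1)$\\
$\sim\kappa x^{-2}$ & $\sim\beta(\log n)^2/(2\Delta)$\\
$\sim\kappa x^{-\alpha}$, $1<\alpha<2$ & $\sim2\beta n^{2-\alpha}/((2-\alpha)^2\Delta)$\\\hline
\end{tabular}
\end{center}
We also show that no fixed number of vacation distributions achieves a doubly logarithmic count. With $K$ of them and finite variance, wake-ups plus lateness are at least of order $n^{1/(2K)}$. This exponent is exact for tails that are $O(x^{-3})$.

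\subsection{Organization of the paper}
Section \ref{model} describes the model, and Section \ref{basic} collects the basic relations for an idle period. The bounds for one idle period are proved in Section \ref{idle} and carried over to the stationary queue in Section \ref{stat}. Particular cases appear in Section \ref{cases}, followed by the conclusion.

\section{Description of the mathematical model}\label{model}
\begin{itemize}
\item \emph{\textbf{Arrival process:}} In each slot a group arrives with probability $\lambda\in(0,1)$. Its size $X\ge1$ has finite mean $\bar g$. The numbers $A_t$ of arrivals in slot $t$ are i.i.d.\ with mean $m=\lambda\bar g$, and $U_t=A_1+\dots+A_t$. For $\theta\in(1,2]$ we use the condition
\[
(\mathrm T_\theta)\qquad
\begin{cases}
\Pr(X>x)\le c_2x^{-3}\quad (x\ge1),&\text{if }\theta=2,\\
c_1x^{-\theta-1}\le\Pr(X>x)\le c_2x^{-\theta-1}\quad(x\ge1),&\text{if }\theta<2,
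\end{cases}
\]
with $c_1,c_2>0$. It implies $\E X^2<\infty$.

\item \emph{\textbf{Service rule:}} If the server finds $q\ge a$ customers at the end of a service or a vacation, it takes $r=\min(q,b)$ of them at once. As in \cite{VP}, the arrivals of the current slot are counted in $q$. The server is then busy for $\hat S_r$ slots, the FES and the SOS together. Given $r$, this time is independent of the past and of the arrivals. In Section \ref{stat} we assume that, for some $\varepsilon\in(0,1)$ and $B<\infty$,
\[
(\mathrm S)\qquad m\,\E\hat S_r\le(1-\varepsilon)r,\qquad \Var\,\hat S_r\le Br,\qquad a\le r\le b .
\]
For example, let each phase consist of a fixed setup time and i.i.d.\ times per customer with finite variance and means $s_1$ and $s_2$. If each customer opts for the SOS independently with probability $p$ and $m(s_1+ps_2)<1$, then (S) holds for all large $a$.

\item \emph{\textbf{Vacation policy:}} If the server finds fewer than $a$ customers, it takes a vacation of at least one slot. The end of a vacation is a \emph{wake-up}. The length is fixed when the vacation starts. It may be random and may depend on the whole past, but not on future arrivals. This includes the multiple vacation policy of \cite{VP}. It also includes their single vacation policy if each dormant slot is counted as a vacation of length one.

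A policy \emph{uses $K$ laws} if it always selects one of $K$ given distributions on the basis of the past, and the length is a fresh independent draw from that distribution.

\item \emph{\textbf{Performance indices:}} A \emph{steady state} is a version of the system that is stationary in time. In it, $L_q$ is the mean number of waiting customers, and $W$ is the rate of wake-ups divided by the rate of service starts. In the notation of \cite{VP}, for multiple vacations, $W=\sum_{n,k}\gamma_n^{[k]+}/\sum_{n,r}\alpha^+_{n,r}$.
\end{itemize}
The positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $\lambda$, the law of $X$, $\theta$, $\varepsilon$ and $B$.

\section{State of an idle period and basic relations}\label{basic}
The \emph{deficit} is $a$ minus the queue length. Consider an idle period that starts at time $0$ with deficit $n\ge1$, and call the part of the policy that governs it a \emph{rule}. We write
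\begin{itemize}
\item $\tau=\tau_n=\min\{t:U_t\ge n\}$ for the time at which the threshold is reached,
\item $T_1<T_2<\cdots$ for the wake-up times, with $T_0=0$, and $n_i=n-U_{T_i}$,
\item $N=\min\{i:T_i\ge\tau\}$ for the number of wake-ups,
\item $\Omega=T_N-\tau$ for the \emph{oversleep}, and $Z=U_{T_N}-n$ for the \emph{overshoot}.
\end{itemize}
Thus $N^*(n,\Delta)=\inf\{\E N:\E\Omega\le\Delta\}$. Define
\[
\omega(n,t)=\E(t-\tau_n)^+=\sum_{s=1}^{t-1}\Pr(U_s\ge n).
\]
Since $\Omega=\sum_{i<N}(T_{i+1}-\tau)^+$, conditioning at the times $T_i$ gives
\begin{equation}\label{sum}
\E\Omega=\E\sum_{i<N}\omega(n_i,T_{i+1}-T_i).
\end{equation}
For $x\ge m$, the disjoint events that $A_s$ is the only one of $A_1,\dots,A_t$ above $3x$ give
\begin{equation}\label{jump}
\Pr(U_t\ge mt+x)\ge t\Pr(A_1>3x)\Big[\Pr\big(U_{t-1}\ge m(t-1)-x\big)-t\Pr(A_1>3x)\Big].
\end{equation}

\begin{lem}\label{over}
If $\E X^2<\infty$, then $\E|\tau_n-n/m|\le C\sqrt n$ and, for every rule,
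\begin{gather}
m\E\Omega\le\E Z\le m\E\Omega+C,\qquad \E Z^2\le C(n+\E\Omega^2),\label{Z}\\
m\,\omega(n,t)\le\E(U_t-n)^+\le m\,\omega(n,t)+C.\label{om}
\end{gather}
\end{lem}
\begin{proof}
The walk $U$ spends on average at most $1/\lambda$ slots at any value. Hence
\[
\E(U_\tau-n)^q\le\sum_{j=1}^n\E\big((X-j)^+\big)^q,
\]
which is at most $\E X^2$ for $q=1$ and at most $n\E X^2$ for $q=2$. The time $T_N$ is known at time $\tau$, so $U_{T_N}-U_\tau$ is a sum of $\Omega$ fresh increments. This proves (\ref{Z}), and the same decomposition on $\{\tau\le t\}$ proves (\ref{om}). Finally, Wald's identities give $\E(U_\tau-m\tau)^2=\Var(A_1)\E\tau\le Cn$. Together with $\E(U_\tau-n)\le C$, this yields the first claim.
\end{proof}

\section{Least number of wake-ups in an idle period}\label{idle}
\subsection{Lower bound for every rule}
Let $t_\Delta(n)$ be the least $t$ with $\omega(n,t)\ge\Delta$. Then $\omega(n,t_\Delta(n))\le\Delta+1$. The \emph{balanced rule} takes a vacation of length $t_\Delta(x)$ whenever the deficit is $x$. Denote its wake-up times by $T'_j$ and their number by $N'$. The next lemma reduces the lower bound to the study of this one rule.

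\begin{lem}\label{comp}
For every $\Delta>0$ and every rule, $\E N+\E\Omega/\Delta\ge\E N'$.
\end{lem}
\begin{proof}
Run both rules on the same arrivals. Let $F_j$ be the event that $j<N'$ and the given rule has no wake-up in $(T'_j,T'_{j+1}]$. These intervals are disjoint, so $N\ge N'-\sum_j1_{F_j}$.

If $j<N'$, then $T_j'<\tau$, so at time $T'_j$ the given rule has already fixed its next wake-up. Thus $F_j$ is known at time $T'_j$. On $F_j$ we have $T_N>T'_{j+1}$. Moreover, $(T'_{j+1}-\tau)^+$ is nonzero for at most one $j<N'$. Therefore
\[
\E\Omega\ge\sum_j\E\big[1_{F_j}(T'_{j+1}-\tau)^+\big]\ge\Delta\sum_j\Pr(F_j),
\]
and the lemma follows.
\end{proof}

We next show that one balanced vacation rarely reduces the deficit much below its $\theta$-th root. For $\theta=2$ the reason is the fluctuation of the number of groups. For $\theta<2$ it is the risk of one large group.

\begin{lem}\label{step}
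Let $\E X^2<\infty$. Let either $\theta=2$, or $\theta\in(1,2)$ with $(\mathrm T_\theta)$ in force. There are constants $\Delta_0\ge2$, $k\ge1$ and $\eta>0$ such that, for $\Delta\ge\Delta_0$, $n\ge\Delta^k$ and $t=t_\Delta(n)$,
\[
\Pr\big(n-U_t<(n/\Delta^2)^{1/\theta}\big)\le Cn^{-\eta}.
\]
\end{lem}
\begin{proof}
Taking $\Delta_0$ large makes $n$ as large as we need.

(i) Let $\theta=2$. Take $k=4$ and $\eta=1/8$. It suffices to bound $P=\Pr(U_t>n-\sqrt n)$. If $t<n/(2m)$, Chebyshev's inequality gives $P\le C/n$.

Otherwise put $h=4\sqrt n/t\le8m/\sqrt n<1-\lambda$. Add independent extra groups in empty slots so that the arrival probability becomes $\lambda+h$, and call the new total $\tilde U_t$. The number of extra groups is binomial with parameters $t$ and $h$. Its mean is $4\sqrt n$, so it is below $2\sqrt n$ with probability at most $n^{-1/2}$. Hence
\[
\Pr(\tilde U_t\ge n+\sqrt n)\ge P-n^{-1/2}.
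\]
The likelihood ratio of the new arrival sequence with respect to the old one has second moment $\big(1+h^2/(\lambda(1-\lambda))\big)^t$. This is at most $C$, because $th^2\le32m$. By the Cauchy--Schwarz inequality, Markov's inequality and (\ref{om}),
\[
\Pr(\tilde U_t\ge n+\sqrt n)^2\le C\Pr(U_t\ge n+\sqrt n)\le C\Delta/\sqrt n\le Cn^{-1/4}.
\]
Thus $P\le Cn^{-1/8}$.

(ii) Let $\theta<2$. Take $\eta=1/\theta-1/2$ and $k=4/\eta$, and put $y=(n/\Delta^2)^{1/\theta}$. Then $n/y^2\le n^{-\eta}$. Let $s=\lfloor(n-2y)/m\rfloor$, so that $ms\ge n-3y\ge n/2$. Apply (\ref{jump}) to $U_s$ with $x=4y$. By Chebyshev's inequality the bracket is at least $1-Cn/y^2\ge1/2$. Hence $\Pr(U_s\ge n+y)\ge cny^{-\theta-1}$, and
\[
\E(U_s-n)^+\ge cny^{-\theta}=c\Delta^2 .
\]
For large $\Delta_0$, (\ref{om}) now gives $\omega(n,s)\ge\Delta$, so $t\le s$. Therefore
\[
\Pr(U_t>n-y)\le\Pr(U_s-ms>y)\le Cn/y^2\le Cn^{-\eta}.\qedhere
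\]
\end{proof}

\begin{thm}\label{lower}
Under the assumptions on $X$ and $\theta$ in Lemma \ref{step}, every rule satisfies
\[
\E N+\E\Omega/\Delta\ge\Lambda_\theta(n,\Delta)-C,\qquad n\ge2,\ \Delta\ge2 .
\]
\end{thm}
\begin{proof}
The case $\Delta<\Delta_0$ follows from the case $\Delta=\Delta_0$, so let $\Delta\ge\Delta_0$. Put
\[
x_j=\Delta^{-2/(\theta-1)}n^{\theta^{-j}},\qquad
J=\Big\lfloor\Lambda_\theta(n,\Delta)-\log_\theta\Big(k+\frac2{\theta-1}\Big)\Big\rfloor .
\]
We may assume $J\ge1$. Then $x_0\le n$, $x_{j+1}=(x_j/\Delta^2)^{1/\theta}$ and $x_J\ge\Delta^k$. In particular $x_j\ge2^{\theta^{J-j}}$ for $j\le J$.

Let $G_j$ be the event that, for all $i\le j$, the deficit of the balanced rule after $i$ vacations is at least $x_i$. Then $\Pr(G_0)=1$, and Lemma \ref{step} gives $\Pr(G_j\setminus G_{j+1})\le Cx_j^{-\eta}$ for $j<J$. Since $N'>j$ on $G_j$,
\[
\E N'\ge\sum_{j=0}^J\Pr(G_j)\ge J+1-C\sum_{i\ge1}i\,2^{-\eta\theta^i}\ge J-C.
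\]
Lemma \ref{comp} completes the proof.
\end{proof}

\subsection{Construction of the vacation times}
Assume $(\mathrm T_\theta)$ and put
\[
y(x)=x^{1/\theta}\log x,\qquad v(x)=\big\lfloor(x-y(x))/m\big\rfloor .
\]
Let $d$ be a cut-off, at least a sufficiently large constant $d_0$. The rule $\pi_d$ uses the deterministic, queue length dependent vacations
\begin{equation}\label{rule}
V^{[k]}=\begin{cases}v(a-k),&a-k>d,\\ \lceil2d/m\rceil,&a-k\le d.\end{cases}
\end{equation}

\begin{lem}\label{phase}
Let $n\ge d\ge d_0$. The mean number of vacations of $\pi_d$ that start at deficits above $d$ is at most $\Lambda_\theta(n,d)+C$. Their contribution to (\ref{sum}) is at most $C/\log d$.
\end{lem}
\begin{proof}
Fix $x>d$ and write $y=y(x)$, $t=v(x)$ and $\zeta_s=\min(A_s,y)-\E\min(A_s,y)$. Since $x\ge mt+y$,
\[
(U_t-x)^+\le\sum_{s\le t}(A_s-y)^++\Big(\sum_{s\le t}\zeta_s-y\Big)^+ .
\]
The first term has mean at most $Cty^{-\theta}$. For the second we use the Fuk--Nagaev inequality \cite[Corollary 1.8]{Nag}. For i.i.d.\ centered variables it gives, with absolute constants,
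\[
\Pr\Big(\sum_{s\le t}\zeta_s\ge u\Big)\le\frac{Ct\,\E(\zeta_1^+)^4}{u^4}+\exp\Big(-\frac{cu^2}{t\,\E\zeta_1^2}\Big),\qquad u>0.
\]
Here $\E(\zeta_1^+)^4\le Cy^{3-\theta}$ and $\E\zeta_1^2\le C$. Integrate over $u>y$, and use (\ref{om}), $t\le x/m$ and $y^2\ge x\log^2x$. This gives
\begin{equation}\label{one}
\omega(x,v(x))\le Cxy^{-\theta}+Cx\,e^{-c\log^2x}\le C/\log x.
\end{equation}
The new deficit $x-U_t$ has mean less than $y+m$, so Chebyshev's inequality gives
\begin{equation}\label{cheb}
\Pr(x-U_t>2y)\le C/\log^2x.
\end{equation}

Define levels $z_j=e^{u_j}$ by $u_0=\log d$ and $u_{j+1}=\theta u_j-3\log u_j$. For large $d_0$ we have $u_{j+1}\ge(1+\theta)u_j/2$, and hence
\[
u_j=\theta^ju_0\prod_{i<j}\Big(1-\frac{3\log u_i}{\theta u_i}\Big)\ge\tfrac12\theta^ju_0 .
\]
Also $2y(z_{j+1})=2z_ju_j^{-3/\theta}u_{j+1}\le4z_ju_j^{-1/2}\le z_j$. By (\ref{cheb}), a vacation started at a deficit in $(z_j,z_{j+1}]$ ends at a deficit of at most $z_j$, except with probability at most $C/u_j^2\le1/2$.

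The deficit never increases, so the mean number of vacations started in this interval is at most $1+C/u_j^2$. Only intervals with $z_j<n$ can be visited, and there are at most $\Lambda_\theta(n,d)+C$ of them. Summing over $j$ proves the first claim. By (\ref{one}), the contribution to (\ref{sum}) is at most $C\sum_j1/u_j\le C/\log d$.
\end{proof}

\begin{thm}\label{exact}
Under $(\mathrm T_\theta)$, $|N^*(n,\Delta)-\Lambda_\theta(n,\Delta)|\le C$ for all $2\le\Delta\le n$.
\end{thm}
\begin{proof}
Theorem \ref{lower} gives the lower bound. For large $d_0$, a vacation of length $\lceil2d/m\rceil$ at a deficit of at most $d$ ends the idle period with probability at least $1/2$. The oversleep it causes is less than its length. So, for every $n$, the rule $\pi_d$ has
\begin{equation}\label{pid}
\E N\le\Lambda_\theta(\max(n,d),d)+C,\qquad\E\Omega\le C_1d,
\end{equation}
with a constant $C_1\ge1$. If $\Delta$ exceeds a large constant, take $d=\Delta/C_1$.

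For the remaining $\Delta$, choose a constant $d$ for which the contribution in Lemma \ref{phase} is at most $2$. At deficits up to $d$ use vacations of one slot instead. These cause no oversleep, and their mean number is at most $d/\lambda$.
\end{proof}

\subsection{A limited number of vacation laws}
\begin{thm}\label{Klaws}
Let $K\ge1$ and $n\ge2$. If $\E X^2<\infty$, every rule that uses $K$ laws has
\[
\E N+\E\Omega\ge c_Kn^{1/(2K)}.
\]
Under $(\mathrm T_2)$, some rule with at most $K$ deterministic lengths, chosen for this $n$, has $\E N+\E\Omega\le C_Kn^{1/(2K)}(\log n)^{1/K}$. The constants $c_K,C_K>0$ may also depend on $K$.
\end{thm}
\begin{proof}
Put $M=100(\E N+\E\Omega)\ge100$, and suppose that $M^K\le\delta\sqrt n$. We derive a contradiction for small $\delta$, which also forces $n$ to be large. Let $t_0=n/m$. By Lemma \ref{over} there is $\ell=C\sqrt n$ with $\E|T_N-t_0|\le\ell/10$.

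Let $V_{k,i}$ be the $i$-th draw from law $k$. We generate this array in advance, independently of the arrivals. Number the laws so that $\mu_k=\E\min(V_{k,1},t_0)$ is nonincreasing in $k$, and put $\mu_{K+1}=0$. Each draw is fresh when it is used, so
\[
\mu_1\E N\ge\E\min(T_N,t_0)\ge t_0/2,
\]
and hence $\mu_1\ge t_0/M$. Let $j$ be the first index with $\mu_{j+1}\le\mu_j/M$. For small $\delta$,
\[
t_0\ge\mu_j\ge t_0/M^K\ge16\ell.
\]
Call a vacation \emph{major} if it is drawn from one of the laws $1,\dots,j$, and \emph{minor} otherwise. Consider four events.
\begin{itemize}
\item[(a)] $|T_N-t_0|\le\ell$. This fails with probability at most $1/10$.
\item[(b)] $N+\Omega\le M$. This fails with probability at most $1/100$.
\item[(c)] The minor vacations have total length at most $\mu_j/8$. The sum of their lengths, each truncated at $t_0$, has mean at most $\mu_{j+1}\E N\le\mu_j/100$. Since $\mu_j/8<t_0$, the event fails with probability at most $8/100$.
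\item[(d)] No major vacation starts after time $t_0-\mu_j/2$. At the start of the first such vacation, the conditional mean of $T_N-t_0$ is at least $\mu_j/2$. So the event fails with probability at most $(\ell/10)/(\mu_j/2)\le1/80$.
\end{itemize}
All four hold with probability at least $3/4$. In that case there is a major vacation, by (a) and (c). The last one starts by time $t_0-\mu_j/2$ and ends no earlier than $t_0-\ell-\mu_j/8$. Its length therefore exceeds $2\ell$.

It follows that $T_N$ lies in the set $\mathcal T$ of those sums $\sum_k\sum_{i\le r_k}V_{k,i}$ in $[t_0-\ell,t_0+\ell]$ for which all $r_k\le M$ and, for some $k$, $r_k\ge1$ and $V_{k,r_k}>2\ell$. Given this $k$ and the other $K-1$ counts, at most one $r_k$ qualifies, since two would give sums more than $2\ell$ apart. Hence $|\mathcal T|\le K(M+1)^{K-1}$. By (b), $\tau$ then lies in a set of at most $K(M+1)^K$ integers. This set is independent of the arrivals, and its elements exceed $t_0/2$.

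Given the group sizes, $\tau$ is the slot of the $\nu$-th group for a fixed $\nu$. The largest probability of a binomial law with $s-1$ trials and success probability $\lambda$ is at most $C/\sqrt s$, so $\Pr(\tau=s)\le C/\sqrt s$. Thus
\[
3/4\le CK(M+1)^K/\sqrt n\le CK2^K\delta,
\]
which is false for small $\delta$. This proves the lower bound.

For the upper bound we may take $n$ large. For $K=1$ use the length $\lceil\sqrt n\,\rceil$. For $K\ge2$ put $L=\lceil(\sqrt n\log n)^{1/K}\rceil$. First take one vacation of length $v(n)$. By (\ref{one}) it contributes at most $C$ to (\ref{sum}), and the positive part of the remaining deficit has mean at most $2L^K$. Then, for $i=K-1,\dots,2$ in turn, use the length $L^i$ while the deficit is at least $2mL^i$. Finally use the length $L$.

If the stage with length $L^i$ starts at deficit $x$, it has on average at most $\E\tau_x/L^i+1\le x/(\lambda L^i)+1$ vacations. So each stage has on average at most $CL$ vacations. For $i\ge2$ and $t=L^i$, each of them contributes at most $\E(U_t-2mt)^+/m\le\Var(A_1)/(4m^2)$ to (\ref{sum}). The last stage contributes at most $L$. Hence $\E N+\E\Omega\le CKL$.
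\end{proof}

\subsection{Group sizes with infinite variance}
In this subsection $\Pr(X>x)\sim\kappa x^{-\alpha}$ with $\kappa>0$ and $1<\alpha\le2$. Put
\[
\beta=\frac{\lambda\kappa}{m^2},\qquad f(x)=\int_1^{\max(x,1)}u^{-\alpha/2}\,du,\qquad\phi(x,t)=f(x)-\E f(x-U_t).
\]
We use two standard facts about nonnegative summands with a regularly varying tail and finite mean. For fixed $s$, $\Pr(U_s>x)\sim s\Pr(A_1>x)$ as $x\to\infty$. For each $\gamma>0$, $\Pr(U_s-ms>x)\sim s\Pr(A_1>x)$ as $s\to\infty$, uniformly in $x\ge\gamma s$; see Ng et al.\ (2004) \cite{Ng}.

\begin{lem}\label{heavy}
\emph{(i)} Let $x\to\infty$ and $t=o(x)$, and put $w=mtx^{-\alpha/2}$. Then
\[
\phi(x,t)\sim w,\qquad\omega(x,t)=(1+o(1))\tfrac\beta2\,w\,(w-mx^{-\alpha/2}).
\]
\emph{(ii)} For each $\delta>0$ there is $c_\delta>0$ such that $\omega(x,t)\ge c_\delta\phi(x,t)$ for all large $x$ and all $t\ge\delta x$.
\end{lem}
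\begin{proof}
(i) The two facts give $\Pr(U_s\ge x)\sim s\lambda\kappa x^{-\alpha}$ uniformly in $1\le s\le t$. Summing over $s<t$ gives the formula for $\omega$.

Next, $\phi(x,t)\ge x^{-\alpha/2}\E\min(U_t,x-1)\sim w$, because the averages $U_t/t$ are uniformly integrable. For each $\gamma\in(0,1)$,
\[
\phi(x,t)\le(1-\gamma)^{-\alpha/2}w+f(x)\Pr(U_t>\gamma x).
\]
The last term is $O(f(x)tx^{-\alpha})=o(w)$, since $f(x)=o(x^{\alpha/2})$.

(ii) We may assume $\delta<1/(2m)$, and constants may now depend on $\delta$. If $\alpha<2$, the second fact gives $\Pr(U_s\ge x)\ge cx^{1-\alpha}$ for $\delta x/2\le s<\delta x$. So $\omega(x,t)\ge cx^{2-\alpha}\ge cf(x)\ge c\phi(x,t)$.

Let $\alpha=2$. Put $y=\max(x-mt,x^{2/3})$ and $t'=\min(t,\lceil x/m\rceil)$. Truncating the summands at $\sqrt x$ shows that
\begin{equation}\label{fluct}
\E|U_s-ms|\le C\sqrt{x\log x},\qquad s\le t'.
\end{equation}
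For $t'-\delta y/2\le s<t'$ we have $s\ge\delta x/2$ and $x-ms\le2y$. So (\ref{jump}) and (\ref{fluct}) give $\Pr(U_s\ge x)\ge cx/y^2$. Summing over these $s$ gives $\omega(x,t)\ge cx/y$.

If $y=x-mt$, then by (\ref{fluct})
\[
\phi(x,t)\le\log(2x/y)+\Pr(U_t-mt>y/2)\log x\le\log(2x/y)+o(1).
\]
Otherwise $\phi(x,t)\le\log x=3\log(x/y)$. In both cases $\phi(x,t)\le Cx/y$.
\end{proof}

\begin{thm}\label{infvar}
Let $\Pr(X>x)\sim\kappa x^{-\alpha}$ with $1<\alpha\le2$. For every fixed $\Delta>0$,
\[
N^*(n,\Delta)\sim\frac{\beta f(n)^2}{2\Delta},\qquad n\to\infty.
\]
\end{thm}
\begin{proof}
Put $z=2\Delta/(\beta f(n))$ and $n_*=f(n)^q$, where $2/\alpha<q<2$. Then
\[
z\to0,\qquad zn_*^{\alpha/2}\to\infty,\qquad f(n_*)=o(f(n)),\qquad n_*=o(f(n)^2).
\]
Fix $\gamma\in(0,1/2)$. We claim that, for large $n$, all $x>n_*$ and all $t\ge1$,
\begin{equation}\label{ver}
\omega(x,t)+\beta z^2/2\ge(1-\gamma)\beta z\,\phi(x,t).
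\end{equation}
Otherwise there is a sequence of violations along which $t/x$ is either bounded away from zero or tends to zero. The first case contradicts Lemma \ref{heavy}(ii), since $z\to0$. In the second case we use Lemma \ref{heavy}(i), $mx^{-\alpha/2}=o(z)$ and $w^2+z^2\ge2wz$. They show that the left side of (\ref{ver}) is at least $(1-o(1))\beta z\phi(x,t)$, again a contradiction.

Take a rule with $\E\Omega\le\Delta$, and sum (\ref{ver}) over its vacations that start at deficits above $n_*$. By telescoping, the terms $\phi$ have total mean at least $f(n)-f(n_*)$. Hence (\ref{sum}) gives
\[
\Delta+\tfrac12\beta z^2\E N\ge(1-\gamma-o(1))\,2\Delta,
\]
that is, $\E N\ge(1-2\gamma-o(1))\beta f(n)^2/(2\Delta)$.

Conversely, put $z'=(1-\gamma)z$. Use the length $\lceil z'x^{\alpha/2}/m\rceil$ at deficits $x>n_*$ and the length one otherwise. By Lemma \ref{heavy}(i), vacations of the first kind have $\phi\sim z'$ and $\omega\sim\beta z'^2/2$, uniformly in $x$. The terms $\phi$ have total mean at most $f(n)$, so the mean number of these vacations is at most $(1+o(1))f(n)/z'$. Thus $\E\Omega\le(1-\gamma+o(1))\Delta$ and
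\[
\E N\le(1+o(1))\frac{f(n)}{z'}+\frac{n_*}\lambda=\frac{1+o(1)}{1-\gamma}\cdot\frac{\beta f(n)^2}{2\Delta}.
\]
Letting $\gamma\to0$ completes the proof.
\end{proof}

\section{Stationary queue length and wake-ups per batch}\label{stat}
Let $D_t$ be the number of customers taken into service at the end of slot $t$, and let $Q_t=Q_{t-1}+A_t-D_t$ be the number left waiting. In a steady state $L_q=\E Q_0$. Let $\Pr^0$ and $\E^0$ denote probability and expectation given that a service starts in a specified slot. Under $\Pr^0$ the successive cycles between service starts form a stationary sequence. Let $a+Y$ be the number of customers found at a service start, so that the batch size is $D=\min(a+Y,b)$. The next lemma uses the squaring argument of Kingman (1962) \cite{King}.

\begin{lem}\label{Lq}
Consider any steady state. If $\E X^2=\infty$, then $L_q=\infty$. Otherwise
\[
a+\E^0Y\le2L_q+\frac{\E X^2}{\bar g}\le a+\frac{2\E^0[DY]}{\E^0D}.
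\]
\end{lem}
\begin{proof}
If $F$ and $F'$ are nonnegative and identically distributed, then $\E(F'-F)^+=\E(F-F')^+$ in $[0,\infty]$. This is clear for bounded variables, and follows in general by truncation and monotone convergence. Hence, if $F'-F$ is written as a difference of two nonnegative variables, these have equal means.

Applied to $Q_1-Q_0$, this gives $\E D_1=m$. Applied to $Q_1^2-Q_0^2$, it gives
\[
2mL_q+\E A_1^2=\E[D_1(2Q_1+D_1)].
\]
The right side is at most $2bL_q+b^2$, which proves the first claim. At a service start, $2Q_1+D_1=a+Y+Q_1$ and $0\le Q_1\le Y$. Divide the identity by $m=\E D_1$ and note that $\E A_1^2/m=\E X^2/\bar g$. Finally, $\E^0[DY]\ge\E^0D\,\E^0Y$, because $D$ is a nondecreasing function of $Y$.
\end{proof}

\begin{thm}\label{main}
Assume \emph{(S)} and $\E X^2<\infty$, and let $2\le\Delta\le a\le b$.
\begin{itemize}
\item[(i)] In every steady state of every vacation policy, $L_q\le a/2+\Delta$ implies $W\ge\Lambda_2(a,\Delta)-C$. Under $(\mathrm T_\theta)$ it implies $W\ge\Lambda_\theta(a,\Delta)-C$.
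\item[(ii)] If the policy uses $K$ laws, then $L_q\le a/2+\Delta$ implies $W+\Delta\ge c_Ka^{1/(2K)}$.
\item[(iii)] Under $(\mathrm T_\theta)$ there is a constant $C_2$ with the following property. If $d=\Delta/C_2\ge d_0$, the system with the vacations (\ref{rule}) has a steady state, and every steady state satisfies
\[
L_q\le a/2+\Delta,\qquad W\le\Lambda_\theta(a,\Delta)+C.
\]
\end{itemize}
\end{thm}
\begin{proof}
Let $\xi$ be the number of arrivals during a service minus its batch size $D$. By (S), conditionally on the past at the service start,
\begin{equation}\label{xi}
\E\xi\le-\varepsilon D,\qquad\Var\,\xi=\Var(A_1)\E\hat S_D+m^2\Var\,\hat S_D\le CD.
\end{equation}
The service ends with $a+Y+\xi$ customers waiting. If $n=-(Y+\xi)$ is positive, an idle period with deficit $n$ follows. Otherwise put $N=\Omega=Z=0$. Then $W=\E^0N$, and the next value of $Y$ is
\begin{equation}\label{rec}
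Y'=(Y+\xi)^++Z,
\end{equation}
where at most one of the two terms is nonzero.

\emph{Parts (i) and (ii).} Both are trivial if $a$ is bounded or $\Delta>\sqrt a$. So let $a$ be large and $\Delta\le\sqrt a$. Lemma \ref{Lq} gives $\E^0Y\le C\Delta$. By (\ref{Z}) and (\ref{rec}),
\[
m\E^0\Omega\le\E^0Z\le\E^0Y'=\E^0Y\le C\Delta.
\]
Markov's and Chebyshev's inequalities, with (\ref{xi}), give
\[
{\Pr}^0(n<\varepsilon a/2)\le{\Pr}^0(Y>\varepsilon a/4)+{\Pr}^0(\xi>-3\varepsilon D/4)\le C/\sqrt a .
\]
Apply Theorem \ref{lower} conditionally on the past at the start of the idle period, with $\theta=2$ for the first assertion. We obtain
\[
W+C\ge\E^0[N+\Omega/\Delta]\ge(1-C/\sqrt a)\big(\Lambda_\theta(\varepsilon a/2,\Delta)-C\big)^+\ge\Lambda_\theta(a,\Delta)-C.
\]
In the same way, Theorem \ref{Klaws} gives $W+C\Delta\ge\frac12c_K(\varepsilon a/2)^{1/(2K)}$.

\emph{Part (iii).} Let $d_0\le d\le a$. The successive values of $Y$ now form a Markov chain. All vacations have length at most $Ca$, so $\Omega^2\le Ca\Omega$. By (\ref{Z}) and (\ref{pid}), for every initial deficit,
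\[
\E Z\le Cd,\qquad\E Z^2\le Cad .
\]
Any variable $R$ with mean $\mu$ satisfies $R^+\le|R-\mu+\mu^+|$, and so $\E(R^+)^2\le(\mu^+)^2+\Var\,R$. Hence (\ref{xi}) and (\ref{rec}) give
\begin{align*}
\E[Y'^2\mid Y]&\le\big((Y-\varepsilon D)^+\big)^2+CD+Cad\\
&\le Y^2-\varepsilon Y\min(Y,D)+CdD .
\end{align*}

We use Foster's criterion in the following form \cite[Chapters 12 and 14]{MT}. Suppose that a chain on the nonnegative integers satisfies $\E[F(Y')\mid Y]\le F(Y)-g(Y)+h(Y)$, where $F,g,h\ge0$, $h$ is bounded and $g(y)\to\infty$. Then it has a stationary law, and $\E g\le\E h$ under every stationary law.

This applies here because $D\le b$. The mean time between service starts is bounded, so the queue has a steady state. In every steady state,
\begin{equation}\label{mom}
\E^0[Y\min(Y,D)]\le Cd\,\E^0D.
\end{equation}
Next, (\ref{rec}) implies
\[
Y'\le(Y-\varepsilon D/2)^++(\xi+\varepsilon D/2)^++Z .
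\]
The first term is at most $2Y\min(Y,D)/(\varepsilon a)$. By (\ref{xi}), the second has conditional mean at most $\Var\,\xi/(2\varepsilon D)\le C$. The third has mean at most $Cd$. With (\ref{mom}) and $D\ge a$, we get $a\E^0Y\le Cd\,\E^0D$. Since $D\le a+\min(Y,D)$, it follows that
\[
\E^0[DY]\le a\E^0Y+\E^0[Y\min(Y,D)]\le C_2d\,\E^0D
\]
for a constant $C_2\ge1$. Lemma \ref{Lq} now gives $L_q\le a/2+C_2d$, and (\ref{pid}) gives $W\le\Lambda_\theta(a,d)+C$. Taking $d=\Delta/C_2$ completes the proof.
\end{proof}

\section{Particular cases and matching with existing results}\label{cases}
Condition (S) is assumed in the first three cases.
\begin{itemize}
\item \textbf{Bounded group sizes:} The numerical work of \cite{VP} uses bounded groups, for which $(\mathrm T_2)$ holds. Then $\log_2\log a+O(1)$ wake-ups per batch are necessary and sufficient for $L_q=a/2+O(1)$.

\item \textbf{Vacations independent of the queue length:} This is the case $K=1$. If $\E X^2<\infty$, Theorem \ref{main}(ii) gives $W+\Delta\ge c\sqrt a$, whatever the vacation distribution.

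\item \textbf{Linear cost:} Charge a fixed price $\varpi>0$ for $W$. Under $(\mathrm T_\theta)$,
\[
\inf\,(L_q+\varpi W)=a/2+\varpi\log_\theta\log a+O(1),\qquad a\to\infty.
\]
The upper bound is Theorem \ref{main}(iii) with constant $\Delta$. For the lower bound put $\Delta=\max(2,L_q-a/2)$, so that $L_q\ge a/2+\Delta-C$ by Lemma \ref{Lq}. The case $\Delta>a$ is immediate. Otherwise apply Theorem \ref{main}(i) and note that $\Delta-\varpi\log_\theta\log\Delta$ is bounded below.

\item \textbf{A bounded number of stages:} Under $(\mathrm T_2)$ with $\Delta=n^\gamma$ and $0<\gamma<1$, Theorem \ref{exact} gives $\log_2(1/\gamma)+O(1)$ wake-ups. This agrees with the critical bands of Bartroff (2006, 2007) \cite{B06,B07}, whose results are more precise in this range.
\end{itemize}

\section{Conclusion and future scopes}
Under (S) and $(\mathrm T_\theta)$, and for any excess queue length between a constant and $a$, no vacation policy saves more than a bounded number of wake-ups per batch over the queue length dependent vacations (\ref{rule}). The number of wake-ups that remains is governed by the tail of the group size. For one idle period, its growth changes at the tail indices $3$ and $2$.

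Two questions are left open. Our construction with $K$ laws assumes a known initial deficit, and we have not shown that the exponent in Theorem \ref{main}(ii) is attained in the stationary queue. It would also be of interest to find the trade-off when the load tends to one as $a$ grows, so that (S) fails.

\begin{thebibliography}{99}
\bibitem{Azad} A. P. Azad, S. Alouf, E. Altman, V. Borkar and G. S. Paschos, Optimal control of sleep periods for wireless terminals, \emph{IEEE J. Sel. Areas Commun.} 29 (2011), 1605--1617.
\bibitem{B06} J. Bartroff, Optimal multistage sampling in a boundary-crossing problem, \emph{Sequential Anal.} 25 (2006), 59--84; arXiv:1105.2322.
\bibitem{B07} J. Bartroff, Asymptotically optimal multistage tests of simple hypotheses, \emph{Ann. Statist.} 35 (2007), 2075--2105.
\bibitem{DGS} D. R. Dooly, S. A. Goldman and S. D. Scott, On-line analysis of the TCP acknowledgment delay problem, \emph{J. ACM} 48 (2001), 243--273.
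\bibitem{HM} C. M. Harris and W. G. Marchal, State dependence in $M/G/1$ server-vacation models, \emph{Oper. Res.} 36 (1988), 560--565.
\bibitem{Kella} O. Kella, Optimal control of the vacation scheme in an $M/G/1$ queue, \emph{Oper. Res.} 38 (1990), 724--728.
\bibitem{Keller} J. B. Keller, Optimum checking schedules for systems subject to random failure, \emph{Management Sci.} 21 (1974), 256--260.
\bibitem{King} J. F. C. Kingman, Some inequalities for the queue $GI/G/1$, \emph{Biometrika} 49 (1962), 315--324.
\bibitem{LP} T. Le-Anh and T. Phung-Duc, Energy-performance tradeoffs in server farms with batch services and setup times, arXiv:2610.04881 (2026).
\bibitem{Levi} R. Levi, M. P\'al, R. O. Roundy and D. B. Shmoys, Approximation algorithms for stochastic inventory control models, \emph{Math. Oper. Res.} 32 (2007), 284--302.
\bibitem{MT} S. Meyn and R. L. Tweedie, \emph{Markov Chains and Stochastic Stability}, 2nd ed., Cambridge University Press, 2009.
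\bibitem{Nag} S. V. Nagaev, Large deviations of sums of independent random variables, \emph{Ann. Probab.} 7 (1979), 745--789.
\bibitem{Neuts} M. F. Neuts, A general class of bulk queues with Poisson input, \emph{Ann. Math. Statist.} 38 (1967), 759--770.
\bibitem{Ng} K. W. Ng, Q. Tang, J. Yan and H. Yang, Precise large deviations for sums of random variables with consistently varying tails, \emph{J. Appl. Probab.} 41 (2004), 93--107.
\bibitem{VP} A. Verma and S. Pradhan, Queue occupancy and server size distribution of a queue length dependent vacation queue with an optional service, arXiv:2602.22295 (2026).
\end{thebibliography}
\end{document}
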